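# Optimal Continuous Voltage Schedules with Linear Transition Delays, to Any Precision in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical algorithms for Dynamic Voltage Scaling assume that the processor changes speed instantly. In the accelerate model, a change from speed $v$ to speed $v'$ takes time $|v-v'|/K$, during which no job is executed. Min-energy schedules in this model were known to be efficiently computable for jobs with agreeable deadlines. We treat arbitrary preemptive jobs on one processor with power $s^\alpha$, for any fixed rational $\alpha\ge2$. In time polynomial in the input length and $\log(1/\varepsilon)$, we compute an exactly feasible schedule whose energy is at most $1+\varepsilon$ times the minimum. A transition energy proportional to $|v^2-v'^2|$ can be included, provided that holding a positive speed always draws power. The main step shows that every local maximum of the optimal speed curve touches one of $O(n)$ points computable in advance, which leads to an exact convex formulation. In contrast, the problem is NP-hard for $\alpha=2$ when a finite set of allowed speeds is part of the input.

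## 1 Introduction

A processor with Dynamic Voltage Scaling (DVS) saves energy by running slowly whenever its timing constraints permit. Changing the voltage has a price of its own, however. In the circuit model of Burd and Brodersen [4], a transition takes time proportional to the change in voltage and energy proportional to the change in its square. If execution stops during transitions, a schedule that ignores them can miss deadlines.

The theory of DVS began with the ideal model of Yao, Demers and Shenker [15], where transitions are instant and free. They characterized the optimal schedule through critical intervals and computed it in $O(n^3)$ time for $n$ jobs. Li, Yao and Yao [8] reduced the time to $O(n^2\log n)$, and Li, Yao and Yuan [10] to $O(n^2)$. For a processor with $d$ discrete speeds, the latter paper also improved the $O(dn\log n)$ bound of [9] to $O(n\log\max\{d,n\})$.

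Much less is known when the speed changes gradually. Hong et al. [6] and Yuan and Qu [16] studied a bounded rate of change and solved special cases. Wu, Li and Chen [14] considered the (pessimistic) *accelerate model*, in which the rate is at most $K$ and no job runs during a transition. They gave an $O(n^2)$ algorithm for agreeable jobs, where an earlier arrival implies an earlier deadline. To our knowledge, the complexity for general jobs has remained open.

Transition overheads have also been studied in other formulations. Mochocki, Hu and Quan [11] and Zhang, Hu and Chen [17] gave heuristics. Zhang, Li and Aydin [18] considered the number and the cost of speed changes. Andrei et al. [1] showed that, when the tasks and their order are fixed, continuous voltage selection with overheads is a convex program, and that their discrete problem is NP-hard.

With general preemptive jobs, one must also decide how each job is divided among the gaps left by the others. The familiar properties of the ideal model then fail: a job may need several speeds, and the optimal schedule depends on $\alpha$ (Example 1).

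In this paper we solve the accelerate model for general jobs to any precision in polynomial time, for power $s^\alpha$ with fixed rational $\alpha\ge2$ (Theorem 3). The optimum can be irrational, so we use the same notion of solution as Bansal, Kimbrel and Pruhs [2] use for the temperature model. Only the energy is approximated. Deadlines and the acceleration bound are respected exactly. A randomized version of the algorithm uses a cubic number of arithmetic operations, up to logarithmic factors. We also show that the problem with discrete speeds is NP-hard (Theorem 4), although it takes near-linear time in the ideal model.

Section 2 defines the model. Section 3 determines the possible local maxima of an optimal speed curve, and Section 4 uses them to build the convex program. Section 5 gives the algorithm, Section 6 treats discrete speeds, and Section 7 concludes.

## 2 Models and Preliminaries

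We are given jobs $j_1,\dots,j_n$. Job $j_k$ has arrival time $a_k$, deadline $b_k>a_k$ and workload $R_k>0$, and it may be preempted. Arrival times and deadlines are called *event times*. The *horizon* is the interval from the first event time to the last. A *slot* is the interval between two consecutive event times.

The processor has an acceleration bound $K>0$ and two overhead parameters $\beta\ge0$ and $0\le\gamma\le1$. The exponent $\alpha\ge2$ is a fixed rational. All input numbers are rational, and $M\ge2$ denotes an integer such that each of them is a multiple of $1/M$ and has absolute value at most $M$. We can take $\log M$ polynomial in the input length.

**Definition 1.** A *run* is a closed time interval of positive length together with a positive speed. A *schedule* $S$ is a finite sequence of runs in which consecutive runs, of speeds $v$ and $v'$, are separated by time at least $|v-v'|/K$. Its *profile* $s(t)$ is the lowest nonnegative $K$-Lipschitz function that equals the speed of each run throughout that run. If $Z$ is the set of times outside the runs, the energy of $S$ is
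$$E(S)=\int_{\mathbb R\setminus Z}s^\alpha\,dt+\int_Z(\gamma s^\alpha+2\beta Ks)\,dt.\tag{1}$$

Between two runs, the profile falls at rate $K$, rests at zero, and rises at rate $K$. Any of these phases may be empty. The processor may accelerate before the horizon begins.

The last term of (1) equals $\beta\operatorname{Var}(s^2)$, where $\operatorname{Var}$ denotes total variation. It charges $\beta|v^2-v'^2|$ for a change from $v$ to $v'$, as in [4] with speed proportional to voltage. The parameter $\gamma$ is the fraction of the running power that is drawn during a transition. Holding a positive speed counts as a run and is charged even if no job is executed. When $\beta=\gamma=0$, all time between runs is free, and we obtain the accelerate model.

Multiplying all times, all workloads and $\beta$ by $K$ multiplies energies by $K$ and makes the acceleration bound $1$. **We assume $K=1$ from now on.**

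The *capacity* $\operatorname{cap}(I)$ of an interval $I$ is the integral of $s$ over the running times in $I$. Let $R(I)$ be the total workload of the jobs with $[a_k,b_k]\subseteq I$. A schedule is *feasible* if its capacity can be assigned so that each job receives its workload within its interval. It is well known that this holds if and only if $\operatorname{cap}(I)\ge R(I)$ for all $I$, and that earliest deadline first (EDF) then finds an assignment. It suffices to check intervals between event times. We write $\mathrm{OPT}$ for the infimum of the energy over feasible schedules.

In a feasible schedule, $I$ is *tight* if $\operatorname{cap}(I)=R(I)$. Every valid assignment gives all the capacity of a tight interval to jobs contained in it. If $I$ and $I'$ are tight and overlap, then $I\cap I'$ is tight, because
$$\operatorname{cap}(I\cap I')\le R(I)+R(I')-R(I\cup I')\le R(I\cap I').$$

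**Definition 2.** As in [15], the *intensity* of $I$ is $g(I)=R(I)/|I|$. An interval between two event times is *locally critical* if none of its subintervals has larger intensity. The *height* $h(t)$ of an event time $t$ is the largest intensity of a locally critical interval containing $t$. We put $h_*=\max_t h(t)$.

Every slot is locally critical, so $h(t)$ is defined. The number $h_*$ is the maximum intensity of any interval. All heights can be computed in $O(n^2)$ operations by taking running sums and maxima over the table of intervals between event times.

## 3 Locating the Summits of an Optimal Schedule

A *summit* is an interval on which the profile is constant, which is entered by a rise and left by a fall. The slope of a profile never changes directly from $+1$ to $-1$, so a summit has positive length.

**Theorem 1.** *An optimal schedule exists. The profile $s$ of every optimal schedule has the following properties.*

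1. *At every event time $t$, we have $s(t)\ge h(t)$.*
2. *Every summit contains an event time $t$ with $s(t)=h(t)$.*

*In particular, $\max s=h_*$.*

The heights depend only on the jobs. The parameters of the processor affect which of the points $(t,h(t))$ the profile touches and which it passes over.

To prove the theorem, we cut the runs of a feasible schedule into finitely many *pieces*, each of which serves one job or is idle. Let piece $i$ occupy $[c_i,e_i]$ at speed $v_i$, with capacity $w_i=v_i(e_i-c_i)$. The spacing condition of Definition 1 becomes
$$e_i+v_i\le c_{i+1}+v_{i+1},\tag{2}$$
$$e_i-v_i\le c_{i+1}-v_{i+1}.\tag{3}$$
The profile falls immediately after piece $i$ exactly when (3) is strict or the piece is the last one. The lowest value of the profile between pieces $i$ and $i+1$ is
$$y_i=\tfrac12\max\{0,\ (e_i+v_i)-(c_{i+1}-v_{i+1})\}.$$
Put $y_0=0$ and $\psi(v)=\beta v^2+\gamma v^{\alpha+1}/(\alpha+1)$. The second integral in (1) is $\operatorname{Var}(\psi(s))$, which is twice the total increase of $\psi(s)$. Hence
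$$E(S)=\sum_i w_iv_i^{\alpha-1}+2\sum_i\bigl(\psi(v_i)-\psi(y_{i-1})\bigr).\tag{4}$$

Deleting the last piece strictly decreases (4). By symmetry in time, so does deleting the first. We may therefore assume that all pieces lie in the horizon. The *window* of a piece is the interval of its job, or the whole horizon if the piece is idle.

**Lemma 1.** *Suppose that the profile falls immediately after piece $k$, and that this piece ends before its window ends. Then the energy can be strictly decreased by changing only the times and speeds of the pieces, keeping their order and capacities and keeping each in its window.*

*Proof.* Let $l\ge k$ be the largest index such that (2) is an equality for all $k\le i<l$. If $l>k$, then $v_k>v_{k+1}\ge\dots\ge v_l$. The first inequality is strict because (3) is strict at $k$.

For a small $\eta>0$, start piece $k$ at time $c_k+\eta$ with speed $v_k-\eta$. Its duration grows by some $\Delta>0$, which tends to zero with $\eta$. Put $\eta_k=\Delta$. For $i=k+1,\dots,l$ in turn, keep $e_i$ fixed and raise $v_i$ by the number $\eta_i>0$ determined by
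$$\eta_i+\rho_i=\eta_{i-1},\qquad\text{where }\rho_i=\frac{w_i}{v_i}-\frac{w_i}{v_i+\eta_i}.$$
Piece $i$ now starts $\rho_i$ later. All pieces stay in their windows when $\eta$ is small.

We check the spacing. The value $c_k+v_k$ is unchanged and $c_k-v_k$ increases, so both conditions hold at $k-1$. For $k\le i<l$, both sides of (2) grow by $\eta_i$. Condition (2) at $l$ and condition (3) at $k$ were strict, if present, so they still hold for small $\eta$. For $k<i\le l$, the left side of (3) drops by $\eta_i$, while the right side drops by less than $\eta_i$ or not at all.

A piece with capacity $w$ and duration $\tau$ uses energy $w^\alpha\tau^{1-\alpha}$, whose derivative in $\tau$ is $-(\alpha-1)v^\alpha$. Thus piece $k$ saves at least $(\alpha-1)(v_k-\eta)^\alpha\Delta$. If $l>k$, then $\sum_i\rho_i\le\Delta$, so the other pieces cost at most $(\alpha-1)(v_{k+1}+\Delta)^\alpha\Delta$ more. The first sum in (4) therefore strictly decreases for small $\eta$.

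In the second sum, the term with index $k$ becomes $\psi(v_k-\eta)-\psi(\max\{0,y_{k-1}-\eta\})$. This is no larger than before, since $u\mapsto\psi(\max\{0,u\})$ is convex and $y_{k-1}\le v_k$. The terms with $k<i\le l$ are zero before and after the change, because equality in (2) gives $y_{i-1}=v_i$. The term with index $l+1$, if present, does not grow, because $y_l$ does not decrease. No other term changes. ∎

Reversing time gives the corresponding statement for a piece that is entered by a rise and starts after its window starts.

**Lemma 2.** *An optimal schedule exists, and the profile of every optimal schedule is convex on each slot.*

*Proof.* Take a feasible schedule and fix the order, capacities and windows of its pieces. The choices of times and speeds that use no more energy form a compact set, so one of them minimizes (4). By Lemma 1 and its reversal, at this minimizer a run can be followed by a fall, or preceded by a rise, only at an event time. These are the only ways in which the slope of a profile can decrease. So the profile is convex on each slot. The same argument applies directly to any optimal schedule.

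It remains to find a best schedule among those that are convex on each slot. On a slot of length $\ell$, such a profile falls from a value $x$ to a floor $y$, stays there for time $\ell-x-x'+2y\ge0$, and rises to a value $x'$.

Consider all paths of this form, extended by ramps to zero outside the horizon, whose flat parts give a feasible schedule. Their parameters form a nonempty closed set. Evaluating (1) on the path gives a continuous cost. This cost is at least the energy of the schedule, with equality when the path is its profile.

Some slot carries at least a $1/(2n)$ fraction of the total workload. A bound on the cost therefore bounds the floor of that slot, and the Lipschitz condition then bounds all other parameters. So the minimum is attained. ∎

**Lemma 3.** *In an optimal schedule, if a run ends at time $e$ and is followed by a fall, then some interval $[a,e]$ with $a<e$ is tight. If a run starts at time $c$ and is preceded by a rise, then some interval $[c,d]$ with $c<d$ is tight.*

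*Proof.* By symmetry it suffices to prove the first claim. Form the pieces by EDF. By Lemma 1, the window of the piece ending at $e$ also ends at $e$. This piece is not idle, since otherwise it would be the last piece and could be deleted. So it serves a job with deadline $e$.

Let $a$ be the earliest time in the horizon such that all capacity in $[a,e]$ serves jobs with deadline at most $e$. Then $a<e$. Either $a$ starts the horizon, or $a$ ends a piece that is idle or serves a job with a later deadline. During such a piece, EDF has no pending job with deadline at most $e$. In both cases, every job served in $[a,e]$ arrives at or after $a$. Hence $\operatorname{cap}([a,e])\le R([a,e])$. ∎

**Lemma 4.** *In an optimal schedule, a summit at speed $v$ contains a locally critical interval of intensity $v$.*

*Proof.* Let the summit be $[c,e]$, and take tight intervals $[a,e]$ and $[c,d]$ from Lemma 3. Either one of them lies in the summit, or their intersection is the summit. So the summit contains a tight interval $I$ of positive length, and $g(I)=v$. By feasibility, no subinterval of the summit has intensity above $v$. The endpoints of $I$ are event times, since otherwise shrinking $I$ would increase its intensity. ∎

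**Lemma 5.** *In an optimal schedule, $s\ge g(I)$ throughout every locally critical interval $I$.*

*Proof.* Write $I=[a,d]$ and $g=g(I)$, and fix a valid assignment of capacity to jobs. Suppose that $s(t^*)<g$ for some $t^*\in I$. Let $e$ be the last time in $(a,t^*]$ that belongs to a run of speed above $g$, and put $e=a$ if there is none. We claim that the jobs contained in $I$ receive at most $g\cdot(e-a)$ work during $[a,e]$.

Assume $e>a$. The profile falls immediately after $e$, since otherwise the next run would also be faster than $g$ and would end before $t^*$. Moreover, $s$ is nonincreasing on $[a,e]$. Indeed, the last rise in this interval would lead to a summit inside $I$ at speed above $g$, which Lemma 4 and the local criticality of $I$ exclude.

Consider a maximal flat stretch $[c',e']$ of the profile with $a<e'\le e$. Its speed exceeds $g$, and it is followed by a fall. By Lemma 3, some interval $[a',e']$ is tight. This interval cannot lie inside $[c',e']\cap I$, where its intensity would exceed $g$. So it contains $[c',e']\cap I$, and only jobs with deadline at most $e'$ are served there.

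It follows that a job contained in $I$ and served during $[a,e]$ is contained in $[a,e]$. Since $R([a,e])\le g\cdot(e-a)$, the claim holds.

Define $c\in[t^*,d]$ symmetrically. The jobs contained in $I$ receive at most $g\cdot(d-c)$ work during $[c,d]$. The interval $[e,c]$ has positive length, all running speeds in its interior are at most $g$, and $s<g$ near $t^*$. Thus $\operatorname{cap}([e,c])<g\cdot(c-e)$. In total, the jobs contained in $I$ receive less than $g|I|=R(I)$, a contradiction. ∎

Lemma 5 gives the first property in Theorem 1. By Lemma 4, a summit at speed $v$ contains an event time $t$ with $h(t)\ge v$, and the first property gives $h(t)\le s(t)=v$. Together with Lemma 2, this proves Theorem 1.

**Example 1.** Let $\beta=\gamma=0$. Three short jobs of workload $2$ have intervals $[0,1]$, $[5,6]$ and $[14,15]$. A long job has interval $[0,15]$ and workload $157/18$. By Theorem 1 the speed never exceeds $2$, so the short jobs fill their intervals. By Lemma 2, the long job runs at one speed in each gap.

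At speed $y$, the narrow gap allows running time $2y$, and the wide gap allows $4+2y$. For $\alpha=2$, the marginal energies per unit of work are $3y/2$ and $y(4+3y)/(2+2y)$. Both are increasing, and they agree at the speeds $7/6$ and $1$, which supply exactly the required work. So the long job uses two different speeds. For $\alpha=3$, the marginal energies at these speeds are $49/18$ and $5/2$, so this schedule is no longer optimal.

If we drop the third short job and give the long job interval $[0,6]$ and workload $1$, the optimum for $\alpha=2$ is the irrational number $8+1/\sqrt2$.

## 4 An Exact Convex Program

We rewrite the energy as
$$E(S)=\int s^\alpha\,dt+2\beta\int_Zs\,dt-(1-\gamma)\int_Zs^\alpha\,dt.\tag{5}$$
Our variable will be the squared speed, a substitution familiar from motion planning [12]. Since $2\int_Zs=\operatorname{Var}(s^2)$, the first two terms are convex in $s^2$.

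The difficulty is the *rebate* $\int_Zs^\alpha$, which enters with a negative sign. It equals $\frac12\operatorname{Var}(\Phi(s^2))$, where
$$\Phi(u)=\frac{2}{\alpha+1}\,u^{(\alpha+1)/2}.$$
We will replace the rebate by a concave expression that never overestimates it and is exact for profiles with the two properties in Theorem 1.

### 4.1 A single slot

**Definition 3.** Let $\mathcal C(\ell)$ be the set of tuples $(X,X',N,W,Q)$ with $W\ge0$ for which some nonnegative 1-Lipschitz function $\sigma$ on $[0,\ell]$, called a *witness*, satisfies
$$\sigma(0)^2=X,\quad\sigma(\ell)^2=X',\quad\operatorname{Var}(\sigma^2)\le2N,\quad\int\sigma\ge W+N,\quad\int\sigma^\alpha\le Q.$$

Here $W$ stands for the work done in the slot, and $N$ for the area under the curve that is lost while not running. A *plateau path* with level $z$ moves from its initial value to $z$ at slope $\pm1$, stays at $z$, and then moves to its final value at slope $\pm1$.

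**Lemma 6.** *The set $\mathcal C(\ell)$ is convex, and each of its points has a plateau path as a witness.*

*Proof.* Given witnesses $\sigma_1,\sigma_2$ for two points and $\lambda\in[0,1]$, let $\sigma=(\lambda\sigma_1^2+(1-\lambda)\sigma_2^2)^{1/2}$. This function is 1-Lipschitz by the triangle inequality for the Euclidean norm. Variation is convex, $u\mapsto\sqrt u$ is concave, and $u\mapsto u^{\alpha/2}$ is convex because $\alpha\ge2$. So $\sigma$ is a witness for the convex combination.

Now let $\sigma$ be any witness, with end values $x$ and $x'$. It lies between the functions
$$\underline\sigma(t)=\max\{x-t,\ x'-\ell+t\},\qquad\overline\sigma(t)=\min\{x+t,\ x'+\ell-t\}.$$
For $z$ in the range of $\sigma$, let $\sigma_z(t)$ be the point of $[\underline\sigma(t),\overline\sigma(t)]$ nearest to $z$. Since $\sigma$ visits $z$, we have $|x-z|+|z-x'|\le\ell$. Hence $\sigma_z$ is the plateau path with level $z$, and $\operatorname{Var}(\sigma_z^2)\le\operatorname{Var}(\sigma^2)$.

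We have $\sigma_z\le\sigma$ for $z=\min\sigma$ and $\sigma_z\ge\sigma$ for $z=\max\sigma$. By continuity, some $z$ gives $\int\sigma_z=\int\sigma$. Where $\sigma_z>z$ we have $\sigma\ge\sigma_z$, and where $\sigma_z<z$ we have $\sigma\le\sigma_z$. Therefore
$$\sigma^\alpha-\sigma_z^\alpha\ge\alpha\sigma_z^{\alpha-1}(\sigma-\sigma_z)\ge\alpha z^{\alpha-1}(\sigma-\sigma_z).$$
Integrating gives $\int\sigma_z^\alpha\le\int\sigma^\alpha$. ∎

### 4.2 The program

Add a *margin slot* of length $16h_*$ at each end of the horizon. Glue the two outer endpoints into one point, the *seam*, and give it height $0$. The slots now form a circle. Number their endpoints $0,1,\dots,m$ in cyclic order, starting and ending at the same event time of height $h_*$. Slot $i$ joins points $i-1$ and $i$ and has length $\ell_i$. We have $m\le2n+1$. Let $H_i$ be the *square* of the height of point $i$.

We organize the slots in a Cartesian tree [13]. A node $A=(p,q)$ consists of the slots $p+1,\dots,q$, and the root is $(0,m)$. If $q>p+1$, choose an index $r$ with $p<r<q$ and maximum $H_r$, and give $A$ the children $(p,r)$ and $(r,q)$. Define
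$$U_A=\min\{H_p,H_q\},\qquad L_A=\begin{cases}H_r&\text{if $A$ is split at $r$,}\\0&\text{if $A$ is a single slot.}\end{cases}$$
By induction from the root, $L_A\le U_A$, and both children $B$ of $A$ have $U_B=L_A$. We write $B\subseteq A$ when $B$ is $A$ or a descendant of $A$.

The program has a variable $X_i$ for each point, variables $N_i,W_i,Q_i$ for each slot, and a variable $D_A$ for each node. Informally, $D_A$ says how deeply the squared speed dips into the range $[L_A,U_A]$ within $A$. The program minimizes
$$F=\sum_i(Q_i+2\beta N_i)-(1-\gamma)\sum_A\bigl(\Phi(U_A)-\Phi(U_A-D_A)\bigr)$$
subject to the following constraints.

- **(C1)** $(X_{i-1},X_i,N_i,W_i,Q_i)\in\mathcal C(\ell_i)$ for every slot $i$.
- **(C2)** $X_i\ge H_i$ for every $i$, $X_0=X_m$, and $X_i=0$ at the seam.
- **(C3)** $\sum_{\text{slot }i\,\subseteq I}W_i\ge R(I)$ for every interval $I$ between event times.
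- **(C4)** For every node $A=(p,q)$,
$$0\le D_A\le U_A-L_A,\qquad\sum_{B\subseteq A}D_B\le\sum_{i=p+1}^qN_i-\frac{|X_p-X_q|}2.$$

This is a convex program with $O(n)$ variables, by Lemma 6 and the convexity of $\Phi$.

**Theorem 2.** *The minimum of the program equals $\mathrm{OPT}$. Every solution of (C1)–(C4) yields a feasible schedule with energy at most $F$ and at most one run in each slot.*

We prove the two directions separately.

**Lemma 7.** *Some solution of (C1)–(C4) has $F=\mathrm{OPT}$.*

*Proof.* Let $s$ be an optimal profile. Since $s\le h_*$, it vanishes at the seam. Let $X_i$ be the value of $s^2$ at point $i$. On slot $i$, let $W_i$ be the capacity, $N_i=\int_Zs$ and $Q_i=\int s^\alpha$. Then (C1)–(C3) hold, with $s$ as the witness and with (C2) given by Theorem 1. Define $D_A\in[0,U_A-L_A]$ by
$$(U_A-D_A,\,U_A)=\{\theta\in(L_A,U_A):\ \theta>\min\nolimits_As^2\}.$$

Let $\nu_A(\theta)$ count the times in $A$ at which $s^2=\theta$. We ignore the finitely many levels $\theta$ that equal some $H_i$ or the value of $s^2$ at a corner of the profile. Substituting $\theta=s^2$ on each ramp gives, for continuous $\varphi$,
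$$\frac12\int_0^\infty\varphi(\theta)\,\nu_A(\theta)\,d\theta=\int_{Z\cap A}\varphi(s^2)\,s\,dt.\tag{6}$$

Fix $A=(p,q)$ and $0<\theta<U_A$. By the construction of the tree, the nodes $B\subseteq A$ with $L_B<\theta<U_B$ are exactly the stretches between consecutive points of $A$ with $H_i>\theta$. At both ends of such a stretch, $s^2>\theta$.

Inside the stretch, the set $\{s^2<\theta\}$ has at most one component. Otherwise there would be a summit between two components, and Theorem 1 would give a further point with $H_i>\theta$. So the stretch contributes $2$ to $\nu_A(\theta)$ if $\min_Bs^2<\theta$, and $0$ otherwise. That is,
$$\tfrac12\nu_A(\theta)=\#\{B\subseteq A:\ U_B-D_B<\theta<U_B\}.\tag{7}$$

Integrating (7) gives $\sum_{B\subseteq A}D_B=\frac12\int_0^{U_A}\nu_A$. The levels between $X_p$ and $X_q$ lie above $U_A$, and each is crossed at least once. Now (6) with $\varphi=1$ proves (C4).

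For the root, $\nu_A(\theta)=0$ above $U_A=h_*^2$. Using (7), and (6) with $\varphi=\Phi'$, we obtain
$$\sum_B\bigl(\Phi(U_B)-\Phi(U_B-D_B)\bigr)=\int_Z\Phi'(s^2)\,s\,dt=\int_Zs^\alpha\,dt.$$
By (5), $F=\mathrm{OPT}$. ∎

**Lemma 8.** *Every solution of (C1)–(C4) yields a feasible schedule with energy at most $F$ and at most one run in each slot.*

*Proof.* Choose a plateau witness for each slot, with level $z_i$, and join the witnesses into one 1-Lipschitz function $\sigma$. It vanishes at the seam, and we extend it by zero beyond the margins.

Put $w_i=\int_{\text{slot }i}\sigma-N_i$, so that $w_i\ge W_i\ge0$. The area under the ramps of slot $i$ is $\frac12\operatorname{Var}(\sigma^2)\le N_i$, so the area under its plateau is at least $w_i$. If $w_i>0$, place a run of speed $z_i$ and capacity $w_i$ at the start of the plateau. These runs form a schedule because $\sigma$ is 1-Lipschitz. It is feasible by (C3).

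For this schedule, $\int_{Z\cap\text{slot }i}\sigma=N_i$, and the profile is at most $\sigma$. Hence its energy is at most
$$\overline E=\int_{\mathbb R\setminus Z}\sigma^\alpha+\int_Z(\gamma\sigma^\alpha+2\beta\sigma)\ \le\ \sum_i(Q_i+2\beta N_i)-(1-\gamma)\int_Z\sigma^\alpha.\tag{8}$$
To obtain $\overline E\le F$, it suffices to prove
$$\sum_A\bigl(\Phi(U_A)-\Phi(U_A-D_A)\bigr)\le\int_Z\sigma^\alpha.\tag{9}$$

For a level $\theta>0$ and a node $A$, define
$$D^\theta(A)=\sum_{B\subseteq A}\bigl|[U_B-D_B,U_B]\cap[\theta,\infty)\bigr|,\qquad N^\theta(A)=\int_{Z\cap A\cap\{\sigma^2\ge\theta\}}\sigma\,dt.$$
We have $\Phi'(u)=\int_0^u\Phi''(\theta)\,d\theta$ with $\Phi''\ge0$. By Fubini's theorem, the two sides of (9) are the integrals of $D^\theta(\text{root})$ and $N^\theta(\text{root})$ against $\Phi''(\theta)\,d\theta$. So it is enough to show $D^\theta(\text{root})\le N^\theta(\text{root})$ for each $\theta$. If $\theta\ge h_*^2$, the left side is zero.

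For smaller $\theta$, we prove two claims for all nodes $A=(p,q)$ with $U_A>\theta$, by induction from the leaves:

- (i) $D^\theta(A)\le N^\theta(A)-\frac12|X_p-X_q|$.
- (ii) If $\sigma^2<\theta$ somewhere in $A$, then $D^\theta(A)\le N^\theta(A)+U_A-\frac12(X_p+X_q)$.

If $\sigma^2\ge\theta$ throughout $A$, then $N^\theta(A)=\sum_{i=p+1}^qN_i$, and (i) follows from (C4). Otherwise it suffices to prove (ii), which implies (i) because $U_A\le\min\{X_p,X_q\}$. There are two cases.

Suppose first that $L_A\le\theta$. The proper descendants of $A$ contribute nothing, so $D^\theta(A)\le U_A-\theta$. The function $\sigma^2$ must fall from $X_p$ to $\theta$ and later rise from $\theta$ to $X_q$. It changes only at times in $Z$, at rate at most $2\sigma$. Thus $N^\theta(A)\ge\frac12(X_p-\theta)+\frac12(X_q-\theta)$, and (ii) follows.

Suppose next that $L_A>\theta$. Then $A$ has children $B=(p,r)$ and $B'=(r,q)$ with $U_B=U_{B'}=L_A>\theta$. By symmetry, assume that $\sigma^2<\theta$ somewhere in $B$. Applying (ii) to $B$ and (i) to $B'$ gives
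$$\begin{aligned}D^\theta(A)&\le(U_A-L_A)+\Bigl(N^\theta(B)+L_A-\frac{X_p+X_r}2\Bigr)+\Bigl(N^\theta(B')-\frac{X_q-X_r}2\Bigr)\\&=N^\theta(A)+U_A-\frac{X_p+X_q}2.\end{aligned}$$
This completes the induction, and (i) for the root proves (9). ∎

Lemmas 7 and 8 together give Theorem 2.

## 5 A Polynomial-Time Continuous DVS Algorithm

The algorithm solves the program of Section 4 and rounds the result.

> **Algorithm 1.**
> 1. Compute the heights and build the tree.
> 2. Find a solution of (C1)–(C4) with nearly minimum $F$.
> 3. Compute a plateau path and a run in each slot, as in Lemma 8.
> 4. Round to rational speeds and times, and assign the jobs by EDF.

Step 2 relies on two known results. Let $P\subseteq\mathbb R^k$ be a compact convex set given by a membership test. Suppose that we know a rational point $o$ and rationals $r<r'$ such that $P$ contains the ball of radius $r$ about $o$ and lies in the ball of radius $r'$ about $o$. Given a rational vector $c$ and $\delta\in(0,1)$, the task is to find a point $y$ within distance $\delta$ of $P$ such that $c\cdot y\le\min_{x\in P}c\cdot x+\delta r'\|c\|$.

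- **(E1)** The task can be solved deterministically, with running time and number of tests polynomial in the encoding length of $o,r,r',c,\delta$ [5, Section 4.3].
- **(E2)** A randomized algorithm solves it with constant probability, using $k^2\log^{O(1)}(kr'/(r\delta))$ tests and $k^3\log^{O(1)}(kr'/(r\delta))$ arithmetic operations [7].

In either case, the nearby point $(ry+\delta o)/(r+\delta)$ lies in $P$ exactly.

**Theorem 3.** *Fix a rational $\alpha\ge2$. For any job set, any $K>0$, $\beta\ge0$ and $\gamma\in[0,1]$ in the model of Section 2, and any $\varepsilon\in(0,1)$, a feasible schedule with rational data and energy at most $(1+\varepsilon)\mathrm{OPT}$ can be computed deterministically in time polynomial in $n$, $\log M$ and $\log(1/\varepsilon)$. The schedule has at most $2n-1$ runs. A randomized algorithm computes such a schedule with constant probability in $n^3\log^{O(1)}(nM/\varepsilon)$ arithmetic operations.*

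*Proof.* We have $\mathrm{OPT}\ge R_1^\alpha/(b_1-a_1)^{\alpha-1}\ge M^{-O(1)}$, so it suffices to achieve a suitably small additive error.

*The convex body.* Eliminate $X_m$, the variable at the seam, and the variables $D_A=0$ of the nodes with $U_A=L_A$. For every other node, add a variable $G_A\ge\Phi(U_A-D_A)$. Minimizing $F$ then amounts to minimizing the linear function $\sum_i(Q_i+2\beta N_i)+(1-\gamma)\sum_AG_A$. All variables are nonnegative. We bound them above by a sufficiently large $\Lambda=(nM)^{O(1)}$, which keeps the solution of Lemma 7. Call the resulting set $P$.

*An interior point.* Let $\ell_{\min}$ be the shortest slot length, and set
$$X_i=4h_*^2,\quad N_i=\frac{h_*\ell_i}4,\quad W_i=\frac{3h_*\ell_i}2,\quad D_A=\frac12\min\Bigl\{U_A-L_A,\frac{h_*\ell_{\min}}{8m}\Bigr\},\quad Q_i=G_A=\frac\Lambda2.$$
Take the plateau path with level $2h_*$ as the witness in every slot. In an inner slot, it has variation $0$ and area $2h_*\ell_i>W_i+N_i$. In a margin slot, it has $\frac12\operatorname{Var}(\sigma^2)=2h_*^2<4h_*^2=N_i$ and area $30h_*^2>28h_*^2=W_i+N_i$.

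The remaining inequalities in (C2) and (C3) are strict because no intensity exceeds $h_*$. In the last inequality of (C4), a node with an endpoint at the seam has left side $0$ and right side at least $2h_*^2$. Any other node has left side at most $h_*\ell_{\min}/8$ and right side at least $h_*\ell_{\min}/4$.

Intensities are ratios of integers of size $(nM)^{O(1)}$. So all these slacks, and all nonzero differences $U_A-L_A$, are at least $(nM)^{-O(1)}$. After a perturbation of size $(nM)^{-O(1)}$, the plateau paths with level $2h_*$ are still witnesses. Hence $P$ contains a ball of radius $(nM)^{-O(1)}$ about this point.

*The membership test.* By Lemma 6, membership in $\mathcal C(\ell)$ asks for one level $z$, from a bounded range, that satisfies a constant number of non-strict algebraic inequalities. In particular, the set is closed. Since $\alpha$ is a fixed rational, the condition is a fixed first-order formula over the reals in $\ell,X,X',N,W,Q$. Quantifier elimination [3], carried out once, turns it into a constant number of polynomial sign tests. The same applies to the constraint on $G_A$. Constraint (C4) is checked in one pass over the tree.

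To check (C3), stretch each slot $i$ to length $W_i$ and test whether EDF at speed $1$ finishes all jobs. The order of the event times is already known, so this takes $O(n)$ operations by the $s$-schedule algorithm of [10, Theorem 1]. The whole test therefore takes $O(n)$ arithmetic operations and polynomial time.

Now (E1) or (E2) carries out Step 2 within the stated bounds. We round the point found to $O(\log(nM/\varepsilon))$ bits per coordinate before moving it into $P$.

*Rounding the schedule.* In Lemma 8, choose the least admissible level in each slot. Let $x$ and $x'$ be the end values of $\sigma$ on slot $i$, let $z$ be the level, and let $\tau$ be the duration of the run, with $\tau=0$ if there is none. These numbers are defined by fixed formulas. They are therefore algebraic of bounded degree, and can be approximated in time polynomial in the number of bits [3]. They satisfy
$$|x-z|+|z-x'|+\tau\le\ell_i,\qquad z\tau\ge W_i.\tag{10}$$
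Conversely, any nonnegative data that satisfy (10), with a common value at each event time, define plateau paths and a feasible schedule. If we extend the paths by ramps to zero outside the margins, the energy is at most the quantity $\overline E$ defined in (8). On the relevant range, $\overline E$ is a Lipschitz function of the data with constant $(nM)^{O(1)}$.

Let $V=(nM)^{O(1)}$ be at least four times every speed, and let $0<\xi\le1/2$. Replace every speed $v$ by $(1-\xi)v+\xi V$ and every duration $\tau$ by $(1-\xi)\tau$. The first inequality in (10) now has slack at least $\xi\ell_i$. The second still holds, because
$$(1-\xi)\bigl((1-\xi)z+\xi V\bigr)\ge z-2\xi z+\xi V/2\ge z.$$
Round all speeds and durations up to rationals, with error at most $\xi\min\{1,\ell_{\min}\}/3$. Both inequalities in (10) remain true, and $\overline E$ grows by at most $\xi(nM)^{O(1)}$. Taking $\xi=\varepsilon(nM)^{-O(1)}$ gives the required accuracy. Finally, delete any runs in the margins, which only lowers the energy. At most $2n-1$ runs remain. ∎

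## 6 The Discrete Model

In the discrete model, every run must use a speed from a finite set given in the input. With instant transitions, one can mix two neighboring speeds to imitate any speed between them. With delays, mixing costs running time, and this makes the problem hard. Unlike the setting of [1], ours has independent preemptive jobs with a common power function.

**Theorem 4.** *When the finite set of allowed speeds is part of the input, it is NP-hard to decide whether some feasible schedule meets a given energy bound. This holds for $\alpha=2$, $K=1$ and $\beta=\gamma=0$, even if one job interval contains all the others and the others are pairwise disjoint.*

*Proof.* We reduce from Subset Sum, with positive integers $u_1,\dots,u_r$ of total $T$ and a positive integer target $u_0$. Put
$$\zeta=\frac1{15(r+1)},\qquad\eta=\frac{\zeta^2}{T^2},\qquad\mu_i=\frac35+i\zeta,\qquad\delta_i=\frac{\eta u_i(2\mu_i-1)}{4\mu_i^2}.$$
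Then $\delta_i\le\eta T/4\le\zeta/4$. The allowed speeds are $2/3$ and the numbers $p_i=\mu_i-\delta_i$ and $q_i=\mu_i+\delta_i$. They all lie in $[3/5,2/3]$. Define
$$\kappa_i=\frac{2\bigl(\mu_i(2-3\mu_i)-\delta_i^2\bigr)}{2\mu_i-1}\ge0,\qquad\omega_i(y)=y(\kappa_i+2y),\qquad f_i(y)=(1-y)\,\omega_i(y).$$

The choice of $\kappa_i$ gives $\kappa_i+2(p_i+q_i)=2p_iq_i/(p_i+q_i-1)$. Direct expansion then yields
$$f_i(p_i)=f_i(q_i),\qquad\omega_i(q_i)-\omega_i(p_i)=\eta u_i\bigl(1-\delta_i^2/\mu_i^2\bigr).\tag{11}$$
The errors $\eta u_i\delta_i^2/\mu_i^2$ add up to at most $\eta^3T^3\le\eta/100$.

On $[3/5,2/3]$ we have $f_i''(y)=4-2\kappa_i-12y<-2$, so $f_i(y)+(y-p_i)(y-q_i)$ is concave there. Every allowed speed $y$ other than $p_i$ and $q_i$ is at distance at least $\zeta/2$ from $[p_i,q_i]$, and therefore satisfies
$$f_i(y)\le f_i(p_i)-\zeta^2/4.\tag{12}$$

The instance has $r+1$ short jobs, each with an interval of length $1$ and workload $2/3$. They are separated by gaps of lengths $\kappa_i+4/3$. One long job spans the whole horizon and has workload
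$$R_0=\sum_i\omega_i(p_i)+\eta u_0-\eta/100.$$
The energy bound is $\frac49(r+1)+R_0-\sum_if_i(p_i)+\eta/100$. All these numbers have polynomial length.

The short jobs force the top speed $2/3$ throughout their intervals. We may discard unused capacity, so the work done in the gaps totals exactly $R_0$. Define the *gain* of a gap as its work minus its energy, which is the integral of $s(1-s)$ over its running times. Define the *loss* of gap $i$ as $f_i(p_i)$ minus its gain. The energy bound holds if and only if the total loss is at most $\eta/100$.

If the lowest running speed in gap $i$ is $y$, then the running time there is at most $\kappa_i+2y$. Since $s(1-s)$ is positive and decreasing on the allowed range, the gain is at most $f_i(y)$. Thus every loss is nonnegative.

Suppose that $\sum_{i\in Y}u_i=u_0$. In gap $i$, run for as long as possible at speed $q_i$ if $i\in Y$, and at speed $p_i$ otherwise. The total loss is zero, and by (11) the total capacity lies in $[R_0,R_0+\eta/100]$. Shortening a run to remove the excess causes a loss of at most $\eta/100$.

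Conversely, suppose that the total loss is at most $\eta/100$. Every gap contains a run, because $f_i(p_i)\ge4/15$. By (12), the lowest running speed $y_i$ in gap $i$ is $p_i$ or $q_i$. Write the running time of the gap as $\kappa_i+2y_i-\tau_i$, with $\tau_i\ge0$. Integrating over its running times, we get
$$\text{loss}=\tau_iy_i(1-y_i)+\int(s-y_i)(s+y_i-1),\qquad\text{work}-\omega_i(y_i)=-\tau_iy_i+\int(s-y_i).$$
Both $1-y_i$ and $s+y_i-1$ are at least $1/5$. So the work differs from $\omega_i(y_i)$ by at most five times the loss, and $|R_0-\sum_i\omega_i(y_i)|\le\eta/20$.

Let $Y=\{i:y_i=q_i\}$. By (11), $|u_0-\sum_{i\in Y}u_i|\le1/20+1/100<1$. Both numbers are integers, so they are equal. ∎

## 7 Conclusion

We have shown that, for power $s^\alpha$ with fixed rational $\alpha\ge2$, min-energy schedules for general jobs in the accelerate model can be computed to any precision in polynomial time. Critical intervals no longer determine the whole optimal schedule, but their local version still determines the possible summits. This is enough to express the energy exactly by a convex program with $O(n)$ variables. With a finite set of speeds in the input, the problem is NP-hard already for $\alpha=2$.

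Three questions remain. Our algorithm uses general convex optimization, and a direct method might approach the running times known for the ideal model. When transitions cost energy, our result does not cover a processor that can hold its voltage at no cost. Finally, the reduction uses an unbounded number of speeds, so the discrete problem with a fixed number of speeds is not settled here.
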